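# THE SHARP SMALL-STEP GROWTH EXPONENT OF INERTIAL EXTRAGRADIENT ALGORITHMS WITH AN AMPLIFIED CORRECTION

Claude

*Autonomous unpublished manuscript*

The inertial subgradient extragradient algorithm of Dong, Li and Yin multiplies its second stepsize by a factor $\gamma$ that may exceed one. We determine the cost of this amplification for monotone $L$-Lipschitz equations in Hilbert space, when the initial stepsize $\sigma$ is small. Let $\gamma>1$, and let the inertial parameters lie in $[0,\alpha]$ and be eventually equal to $\alpha\le 1/3$. Then the worst-case exponents of the iterates and the residuals are $\mathcal E$ and $-1/2+\mathcal E$, up to $o(\sigma L)$, where for $\alpha>0$

$$\mathcal E\sim\frac{\alpha(1-\alpha)(\gamma-1)^2}{2\gamma(1-\alpha)^2-(1-\alpha+2\alpha^2)}\,\sigma L\qquad(\sigma L\to0).$$

Without inertia, the growth exponent is $O(\sigma^2L^2)$. We prove the upper bound and construct a matching infinite-dimensional example for a family of algorithms with two operator evaluations. The general constant depends on the fractional part of a ratio of stepsizes.

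**Keywords:** Variational inequality, Extragradient algorithm, Inertial type algorithm, Lower bound, Worst-case rate.

**MSC2020:** 47H05, 65K15, 49J40.

## 1. Introduction

Let $H$ be a real Hilbert space, $\mathcal C\subset H$ a nonempty closed convex set, and $f:H\to H$ a monotone $L$-Lipschitz mapping. The variational inequality asks for

$$x^*\in\mathcal C\quad\text{with}\quad\langle f(x^*),x-x^*\rangle\ge0\quad\forall x\in\mathcal C. \tag{1}$$

For $\mathcal C=H$ and a small constant stepsize, Korpelevich's extragradient algorithm [11] has bounded iterates and residuals $\|f(x^k)\|=O(k^{-1/2})$. See [12] for the best iterate, [9] for the last iterate, and [8] for the matching lower bound.

Censor, Gibali and Reich [4] replaced the second projection of that algorithm by a projection onto a half-space. Thong and Hieu [15] added inertia, and Dong, Jiang and Gibali [6] used a different stepsize in the second step. Dong, Li and Yin [7] then proposed

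$$\begin{cases}w^k=x^k+\alpha_k(x^k-x^{k-1}),\qquad y^k=P_{\mathcal C}(w^k-\tau_kf(w^k)),\\ T_k=\{z:\langle w^k-\gamma\tau_k\beta_kf(w^k)-y^k,z-y^k\rangle\le0\},\\ x^{k+1}=P_{T_k}(w^k-\gamma\tau_k\beta_kf(y^k)).\end{cases} \tag{2}$$

Here $\tau_k$ is found by backtracking from $\sigma$ until $\tau_k\|f(w^k)-f(y^k)\|\le\mu\|w^k-y^k\|$, and

$$\beta_k=\langle w^k-y^k,d_k\rangle/\|d_k\|^2,\qquad d_k=w^k-y^k-\tau_k(f(w^k)-f(y^k)).$$

Theorem 3.1 of [7] asserts weak convergence for nondecreasing $\alpha_k\le\alpha<\sqrt5-2$ with $\alpha_1=0$. Its restriction on $\gamma$ admits any $\gamma>0$ once $\mu$ is small. However, inequality (18) in its proof requires the solution to lie in $T_k$, which need not hold. For $\mathcal C=H$, $\gamma>1$ and small $\sigma L$, the projection onto $T_k$ gives $f(w^k)$ a negative weight.

Our purpose is to find the best guarantee that can hold in this regime. We prove a bound $\|x^k\|+\sqrt k\|f(x^k)\|=O(k^{E})$ and show that its exponent is optimal to first order in $\sigma L$, including the constant. With positive inertia this constant is positive, so no reduction of the stepsize restores boundedness or the rate $k^{-1/2}$.

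The closest earlier work concerns Runge–Kutta methods. Dahlquist and Jeltsch [5] related contractivity to the signs of the weights, and Hundsdorfer and Spijker [10] studied stepsize conditions for boundedness. Ranocha [13] obtained norm growth under the condition $\langle f(x),x\rangle\ge0$, which is weaker than monotonicity. The device of prescribing an operator on a subset and then extending it appears in [13, 14]. We know of no earlier determination of the growth exponent. To reach the sharp constant, we supplement the extension by an explicit nonsymmetric modification (Lemma 3.4).

Section 2 collects known tools. Section 3 contains the algorithm, the upper bound and the example. Section 4 evaluates the constant.

## 2. Preliminaries

The first lemma combines the transportation formula of [3] with an estimate for enlargements of Lipschitz operators, as in [12].

**Lemma 2.1.** *Let $F:H\to H$ be monotone and $\ell$-Lipschitz, $t\in[0,1]$, $z=(1-t)y+ty'$ and $\bar F=(1-t)F(y)+tF(y')$. Then*

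$$\|F(z)-\bar F\|^2\le4\ell\,t(1-t)\langle F(y)-F(y'),y-y'\rangle.$$

*Proof.* Averaging the monotonicity inequalities for $(z',y)$ and $(z',y')$ gives

$$\langle F(z')-\bar F,z'-z\rangle+t(1-t)\langle F(y)-F(y'),y-y'\rangle\ge0.$$

For $z'=z-(F(z)-\bar F)/(2\ell)$, the first term is at most $-\|F(z)-\bar F\|^2/(4\ell)$. $\square$

A mapping $p$ is *$1/\ell$-cocoercive* if $\|p(x)-p(x')\|^2\le\ell\langle p(x)-p(x'),x-x'\rangle$ on its domain. Equivalently, $2p/\ell-I$ is nonexpansive. Such a mapping is monotone and $\ell$-Lipschitz.

**Lemma 2.2** (see [2]).

(i) *(Kirszbraun–Valentine) A $1/\ell$-cocoercive mapping on a subset of $H$ has a $1/\ell$-cocoercive extension to $H$.*

(ii) *(Baillon–Haddad) An $\ell$-Lipschitz gradient of a convex function on $H$ is $1/\ell$-cocoercive.*

## 3. The main results

We take $\mathcal C=H$ and write $F=\sigma f$ and $\ell=\sigma L$.

**Condition 3.1.** $F$ is monotone, $\ell$-Lipschitz, and has a zero.

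**Condition 3.2.** $0\le\alpha_k\le\alpha<1$, and $\alpha_k=\alpha$ for all large $k$.

**Condition 3.3.** The numbers $\rho>\theta>0$ satisfy

$$\Delta:=2\rho-v^2(1-\alpha+2\alpha^2)>0,\qquad\text{where } h=\rho-\theta,\quad v=\frac h{1-\alpha}.$$

Write $1/v=j+t$ with $j$ an integer and $0\le t<1$. Put

$$D_0=\frac{\Delta}{2(1-\alpha)},\qquad \mathcal K=\frac{\theta^2\,v\,t(1-t)}{(1-\alpha)\Delta}. \tag{3}$$

### 3.1. Algorithm

**Algorithm 3.1.** Choose $x^{-1},x^0\in H$.

*Step 1.* Compute $w^k=x^k+\alpha_k(x^k-x^{k-1})$ and $a_k=F(w^k)$. Stop if $a_k=0$.

*Step 2.* Compute $y^k=w^k-a_k$, $d_k=F(y^k)$ and

$$x^{k+1}=w^k+\theta_ka_k-\rho_kd_k.$$

The pair $(\theta_k,\rho_k)$ is a fixed function of $(a_k,d_k)$. With $e_k=a_k-d_k$, we require for some constant $C_0$ that

$$|\theta_k-\theta|+|\rho_k-\rho|\le C_0\frac{|\langle e_k,a_k\rangle|+\|e_k\|^2}{\|a_k\|^2}\quad\text{whenever } C_0\|e_k\|\le\|a_k\|. \tag{4}$$

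Constant weights satisfy (4). We consider only runs that do not stop.

**Lemma 3.1.** *Let $\mathcal C=H$, $\gamma>1$ and $\sigma L\le\mu<1$. Then (2) is an instance of Algorithm 3.1 with $\theta=\gamma-1$ and $\rho=\gamma$.*

*Proof.* The search accepts $\tau_k=\sigma$, so the two definitions of $d_k$ agree. The normal of $T_k$ is $(1-\gamma\beta_k)a_k$, so the update has the required form with $\rho_k=\gamma\beta_k$. Let $c_k$ be the cosine of the angle between $a_k$ and $d_k$. Then

$$\beta_k-1=\frac{\langle e_k,a_k\rangle-\|e_k\|^2}{\|d_k\|^2},\qquad 0\le1-c_k^2\le\frac{\|e_k\|^2}{\|a_k\|^2}.$$

If $\|e_k\|/\|a_k\|$ is small, then $T_k=\{z:\langle a_k,z-y^k\rangle\ge0\}$ and

$$\langle a_k,w^k-\gamma\beta_kd_k-y^k\rangle=(1-\gamma c_k^2)\|a_k\|^2<0.$$

Hence $\theta_k=\gamma c_k^2-1$, and (4) follows. $\square$

### 3.2. The convergence analysis

In this subsection Conditions 3.1–3.3 hold and $\ell$ is small. Inside the lemmas and proofs, $C$ and the implied constants depend only on $\alpha,\theta,\rho,C_0$. Put $s_k=x^k-x^{k+1}$. Since $\|e_k\|\le\ell\|a_k\|$, for large $k$ we have

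$$s_k=\alpha s_{k-1}+hd_k-\theta e_k+r_k,\qquad \|r_k\|\le C\frac{|\langle e_k,a_k\rangle|+\|e_k\|^2}{\|a_k\|}\le C\|e_k\|. \tag{5}$$

**Lemma 3.2.** *Either $s_k$ and $a_k$ tend to zero geometrically, or for all large $k$*

$$a_{k+1}=a_k+O(\ell\|a_k\|),\qquad s_k=va_k+O(\ell\|a_k\|). \tag{6}$$

*Proof.* For large $k$,

$$\|s_k\|\le\alpha\|s_{k-1}\|+2h\|a_k\|,\qquad\|a_{k+1}-a_k\|\le C\ell(\|s_{k-1}\|+\|a_k\|).$$

If $\|s_{k-1}\|>4v\|a_k\|$ for all such $k$, then $\|s_k\|\le\frac{1+\alpha}2\|s_{k-1}\|$, and the first alternative holds.

Otherwise $\|s_{k-1}\|\le4v\|a_k\|$ for one such $k$. This inequality persists, because $\|s_k\|\le(4v-2h)\|a_k\|\le4v\|a_{k+1}\|$. The first part of (6) follows. The second follows from

$$s_k-va_k=\alpha(s_{k-1}-va_{k-1})+O(\ell\|a_k\|).\qquad\square$$

Assume the second alternative, and shift the indices so that (5) and (6) hold for $k\ge-j-10$. Define

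$$E_k=d_k-d_{k+1},\qquad\delta_k=s_{k-1}-s_k,\qquad m_k=\langle E_k,y^k-y^{k+1}\rangle\ge0,$$

$$\Xi_k^2=\sum_{|i-k|\le j+5}\big(m_i+\|E_i\|^2+\|e_i\|^2+\|\delta_i\|^2\big).$$

By (6), $\Xi_k\le C\sqrt\ell\|a_k\|$.

**Lemma 3.3.** *For $k\ge1$ and $N\ge n\ge1$,*

$$\|a_k-(1-t)d_{k-j}-td_{k-j-1}\|\le2\sqrt{\ell t(1-t)m_{k-j-1}}+C\ell\,\Xi_k, \tag{7}$$

$$\sum_{k=n}^Nm_{k-j-1}\le\Big(\frac v2+C\sqrt\ell\Big)\|d_n\|^2,\qquad\sum_{k=n}^N\Xi_k^2+\|d_N\|^2\le C\|d_n\|^2. \tag{8}$$

*Proof.* The definitions give

$$y^i-y^{i+1}=s_i-\alpha\delta_i-E_i-e_i+e_{i+1}. \tag{9}$$

By (5), this equals $va_k+O(\Xi_k)$ for $|i-k|\le j+2$. Therefore

$$w^k=y^k+a_k=(1-t)y^{k-j}+ty^{k-j-1}+O(\Xi_k),$$

and Lemma 2.1 gives (7).

For $|i-k|\le j+1$, the point $y^i$ is within $O(\Xi_k)$ of the midpoint of $y^{i-1}$ and $y^{i+1}$. Also,

$$\langle d_{i-1}-d_{i+1},y^{i-1}-y^{i+1}\rangle=2m_{i-1}+2m_i+O(\Xi_k^2)=O(\Xi_k^2).$$

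Lemma 2.1 yields $E_i-E_{i-1}=O(\sqrt\ell\,\Xi_k)$. Together with the argument for (7), this gives

$$e_i=E_k/v+O(\sqrt\ell\,\Xi_k),\qquad i=k,k+1.$$

For these $i$ we have $\langle E_k,a_i\rangle=m_k/v+O(\Xi_k^2)$, so (5) gives $r_i=O(\sqrt\ell\,\Xi_k)$. Subtracting (5) at $k+1$ from (5) at $k$, we obtain

$$\delta_{k+1}-vE_{k+1}=\alpha(\delta_k-vE_k)+O(\sqrt\ell\,\Xi_k).$$

Put $\zeta_k=\|\delta_k-vE_k\|+\sqrt\ell\,\Xi_k$ and $X=\sum_{k=n}^N\Xi_k^2$. Since $\alpha<1$,

$$\sum_{k=n}^N\zeta_k^2\le C\ell(X+\|d_n\|^2). \tag{10}$$

Substituting these relations in (5) and (9) gives

$$\begin{aligned}y^k-y^{k+1}&=vd_k+\Big(\frac{\alpha v-\theta/v}{1-\alpha}-\alpha v-1\Big)E_k+O(\zeta_k)\\&=\frac v2(d_k+d_{k+1})-\frac{D_0}vE_k+O(\zeta_k).\end{aligned}$$

Take the inner product with $E_k$ and sum. For $Y=\sum_{k=n}^N(m_k+\frac{D_0}v\|E_k\|^2)$, (10) gives

$$Y+\frac v2\|d_{N+1}\|^2\le\frac v2\|d_n\|^2+C\sqrt\ell\,(X+\|d_n\|^2).$$

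On the other hand, $\|e_k\|+\|\delta_k\|\le C(\|E_k\|+\zeta_k)$. Estimating the terms with indices outside $[n,N]$ by (6), we get

$$X\le CY+C\ell(X+\|d_n\|^2+\|d_{N+1}\|^2).$$

The last two inequalities imply (8), since shifting the index of $m_k$ costs only $O(\ell\|d_n\|^2)$. $\square$

**Theorem 3.1.** *There are $\ell_0,C>0$, depending only on $\alpha,\theta,\rho,C_0$, with the following property. Under Conditions 3.1–3.3 with $\ell\le\ell_0$, every run of Algorithm 3.1 satisfies*

$$\|x^k\|+\sqrt k\,\|F(x^k)\|\le C_*k^E\quad(k\ge1),\qquad E=\big(\sqrt{\mathcal K\ell}+C\ell\big)^2,$$

*where $C_*$ depends on the run.*

*Proof.* The first alternative of Lemma 3.2 is immediate, so assume the second. Translate so that $F(0)=0$, and put $g_k=\langle d_k,y^k\rangle\ge0$. As in [1], consider

$$V_k=\|x^k\|^2-\alpha\|x^{k-1}\|^2.$$

By (6) and $\|a_k\|\le\ell\|w^k\|$, we have $V_k=(1-\alpha+O(\ell))\|w^k\|^2$. Expanding the squares gives

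$$\begin{aligned}V_{k+1}-V_k&=2\theta_k\langle a_k,w^k\rangle-2\rho_kg_k-2\rho_k\langle d_k,a_k\rangle\\&\quad+\|x^{k+1}-w^k\|^2+\alpha(1+\alpha)\|s_{k-1}\|^2\\&=2\theta_k\langle a_k,w^k\rangle-2\rho_kg_k-(\Delta+O(\ell))\|d_k\|^2.\end{aligned} \tag{11}$$

Again by (6),

$$\langle(1-t)d_{k-j}+td_{k-j-1},w^k\rangle=(1-t)g_{k-j}+tg_{k-j-1}+O(\ell\|d_k\|^2).$$

Since $\sup\theta_k<\inf\rho_k$, the terms containing the $g_i$ have partial sums bounded above. Put $S_N=\sum_{k=1}^N\|d_k\|^2$. Then (7) and (11) give

$$V_{N+1}+(\Delta-C\ell)S_N\le C_*+2(\theta+C\ell)\sum_{k=1}^N\Big(2\sqrt{\ell t(1-t)m_{k-j-1}}+C\ell\,\Xi_k\Big)\|w^k\|. \tag{12}$$

Summing (8) over $n$ yields

$$\sum_{k=1}^Nk\,m_{k-j-1}\le\Big(\frac v2+C\sqrt\ell\Big)S_N,\qquad\sum_{k=1}^Nk\,\Xi_k^2+N\|d_N\|^2\le CS_N.$$

By the Cauchy–Schwarz inequality, the right side of (12) is at most

$$C_*+\Big(\theta\sqrt{8v\,t(1-t)\ell}+C\ell\Big)S_N^{1/2}\Big(\sum_{k=1}^N\frac{\|w^k\|^2}k\Big)^{1/2}.$$

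Young's inequality and (3) now give

$$V_{N+1}+\ell S_N\le C_*+2E\sum_{k=1}^N\frac{V_k}k.$$

By the discrete Gronwall inequality, $V_{N+1}+\ell S_N\le C_*N^{2E}$ with a larger $C_*$. Finally, $N\|d_N\|^2\le CS_N$, and (6) gives $\|x^k\|\le C\|w^k\|$ and $\|F(x^k)\|\le C\|d_k\|$. $\square$

### 3.3. The matching example

The auxiliary letters of Subsection 3.2 are now free for reuse. We construct a rotating orbit on which $F$ has a larger outward component at $w^k$ than at the neighboring points $y^m$. The negative weight turns this difference into growth. The next lemma provides the largest difference that Lemma 2.1 allows.

**Lemma 3.4.** *Let $t_1,t_2>0$, $\nu>1/(4t_1t_2)$ and $0<\delta<1$. There are $\Lambda\ge1$ and Lipschitz functions $U,\Phi$ of $(\tau,\eta,r)\in\mathbb R^2\times[0,\infty)$ such that, with $\Phi_0(\eta)=\max\{\eta,\delta\eta/\Lambda\}$:*

(i) *$U=0$ and $\Phi=\Phi_0$ outside the box $\mathcal B=[-t_1,t_2]\times[-\Lambda,\Lambda]\times[0,\Lambda]$;*

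(ii) *$\Phi(0,0,0)=1$ and $|\partial_\eta\Phi|\le1+\delta$;*

(iii) *the increments between any two points satisfy*

$$dU\,d\tau+d\Phi\,d\eta\ge-\nu\max\{d\tau^2,dr^2\}.$$

*Proof.* It suffices to check (iii) for differentials almost everywhere. For $z\ge0$ define the Lipschitz function

$$\psi(z,\eta)=\begin{cases}z/4,&\eta\ge-z/2,\\-\eta-\eta^2/z,&-z<\eta<-z/2,\\0,&\eta\le-z.\end{cases}$$

In these three regions, the form $d\psi\,dz+d(z+\eta)^+d\eta$ equals $(d\eta+dz/2)^2$, $(d\eta-\eta\,dz/z)^2$ and $0$, respectively.

Put $t_i'=t_i-\varepsilon$ and $u_1=1/(4t_1')+1/(4t_2')$. Choose $\varepsilon>0$ so small that $2\varepsilon\le\min t_i'$ and $\nu_0:=u_1/(t_1+t_2)<\nu$. Let $z(\tau)$ equal $0$ at $-t_1$ and $t_2$, equal $1$ on $[-\varepsilon,\varepsilon]$, and be affine in between. Define

$$u=\psi(z,\eta)/t_1'\ \text{ on }[-t_1,-\varepsilon],\qquad u=u_1-\psi(z,\eta)/t_2'\ \text{ on }[\varepsilon,t_2],$$

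and interpolate linearly in $\tau$ on $[-\varepsilon,\varepsilon]$.

The form $\mathcal Q=du\,d\tau+d(z+\eta)^+d\eta$ is nonnegative on the two outer intervals. On the middle interval $u_\tau\ge0$, and $u_\eta=0$ unless $-1<\eta<-1/2$. For such $\eta$,

$$u_\tau=\frac{(1/t_1'+1/t_2')(\eta+\frac12)^2}{2\varepsilon},\qquad|u_\eta|\le\frac{2|\eta+\frac12|}{\min t_i'},$$

so $u_\eta^2\le4u_\tau$. Thus $\mathcal Q\ge0$ throughout. Its coefficients are bounded, and the coefficient of $d\eta^2$ is the indicator of $\Omega=\{z+\eta>0\}$. With $\nu_1=(\nu-\nu_0)/2$, it follows that

$$\mathcal Q+\nu_1d\tau^2\ge c\,1_\Omega\,d\eta^2\quad\text{for some }c\in(0,1].$$

The bounded functions $U_1=u-\nu_0(\tau+t_1)$ and $\varphi=(z+\eta)^+-\eta^+$ vanish at $\tau=-t_1,t_2$. Extend them by zero and set

$$\chi=\Big(\big(1-(r+|\eta|)/\Lambda\big)^+\Big)^2,\qquad U=\chi U_1,\qquad\Phi=\Phi_0+\chi\varphi.$$

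Then (i) holds, and (ii) holds for large $\Lambda$. Put $X=\sqrt\chi\,1_\Omega|d\eta|$ and $Y=|d\eta|/\sqrt\Lambda$. Since $\varphi=0$ outside $\Omega$, for large $\Lambda$ and $-t_1<\tau<t_2$ we have

$$\begin{aligned}(\nu_0+\nu_1)d\tau^2+dU\,d\tau+d\Phi\,d\eta&\ge\tfrac c2X^2+\delta Y^2+d\chi\,(U_1d\tau+\varphi\,d\eta)\\&\ge\tfrac c2X^2+\delta Y^2-C\Lambda^{-1/2}(|dr|+Y)(|d\tau|+X).\end{aligned}$$

Here $c$ and $C$ do not depend on $\Lambda$. For large $\Lambda$ the last expression is at least $-\nu_1\max\{d\tau^2,dr^2\}$, which proves (iii). $\square$

**Parameters.** Assume Conditions 3.2 and 3.3, and let $0<t<1$. For a large number $M$, apply Lemma 3.4 with

$$\delta=M^{-2},\qquad t_1=(1-\delta)(1-t),\qquad t_2=(1-\delta)t,\qquad\nu=\frac{1+\delta}{4t_1t_2}.$$

Put $D=D_0+Mv$ and

$$S=\frac{\mathcal K\ell}{D_0},\quad s=2DS,\quad\kappa'=(1-\delta)MS,\quad\kappa=\Big(\frac{Mv^2S\ell}{2D\nu}\Big)^{1/2},\quad g=v\kappa'+\frac{\theta\kappa}{1-\alpha}.$$

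These five numbers are constant multiples of $\ell$. By (3),

$$\frac{g-s/2}\ell=\frac1\ell\Big(\frac{\theta\kappa}{1-\alpha}-D_0S-\frac{vS}M\Big)\longrightarrow2\mathcal K-\mathcal K=\mathcal K\qquad(M\to\infty). \tag{13}$$

Fix $M\ge2$ large enough that $g\le3s/4$ and $\kappa\le MS/2$. From now on, constants may depend on $M$ and on the algorithm. The symbol $o(1)$ refers to $\ell\to0$, uniformly in all indices and points.

**The orbit.** Let $b=\ell^2$ and $K=\lceil\ell^{-5}\rceil$. Let $H$ be the complex space $L^2((0,b),\omega^{2s-1}d\omega)$, regarded as a real Hilbert space. Consider the multiplication operators

$$B=M\omega^2,\qquad A=\mathrm i\omega+B,$$

and write $|x|_B^2=\langle Bx,x\rangle$.

Shift the iteration counter so that it starts at $K$, and take $x^{K-1}=x^K=e^{-DK\omega^2}$. Put

$$\kappa_k=\frac\kappa k\,1_{k\ge2K},\qquad\kappa_k'=\frac{\kappa'(k-2K)^+}{k^2}.$$

Run Algorithm 3.1 with the prescribed values

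$$a_k=\Big(A-\kappa_k'+\kappa_k-1_{k\ge2K}\frac{U(0,0,0)}\nu\,\mathrm iv\omega B\Big)w^k,\qquad d_k=(A-\kappa_k')y^k. \tag{14}$$

If $\|a_k-d_k\|>2\ell\|a_k\|$, provisionally use the weights $(\theta,\rho)$. We shall see that this never happens. In either case the weights are $(\theta,\rho)+O(\ell)$.

Call $w^k$ and $y^k$ the *sites* of index $k$, with *times* $k$ and $k+1/v$. Each site $P$ is an entire function of $\omega$. Put

$$\hat P=P/P(0),\qquad\dot P=-\mathrm iv\omega P,\qquad G_k=w^k(0),\qquad\Gamma_k=G_k^2k^{-s},\qquad\epsilon_k=\Gamma_k/k^2.$$

A *pair* consists of two differently labelled sites $P,Q$ of indices $k\le m$, with $m\ge2K$. For a pair, let $N=m-k+1$, and let $T$ be the time of $Q$ minus the time of $P$. Since $0<t<1$, we have $|T|\asymp N$.

**Lemma 3.5.** *The following hold, with $0<\omega<b$.*

(i) *$G_k\le G_m\le(m/k)^sG_k$ for $k\le m$, and $\liminf_k\log G_k/\log k\ge g-o(\ell)$.*

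(ii) *A site $P$ of index $k$ satisfies $P(0)=(1+O(s/k))G_k$, $\ \log|\hat P|=-(D+o(1))k\omega^2$ and $(\log|\hat P|)'=O(k\omega)$.*

(iii) *For a pair, $\hat Q/\hat P=e^{X-\mathrm i\Theta}$ with real $X=O(N\omega^2)$, $\ \Theta(0)=0$, $\ \Theta'=(1+o(1))vT$ and $\Theta''=O(N)$.*

*Proof.* We have $x^{k+1}=R_kw^k$, where $R_k$ is a real polynomial in $\mathrm i\omega$ of bounded degree with bounded coefficients. Moreover,

$$\log R_k(0)=(1+O(\ell))(h\kappa_k'+\theta\kappa_k).$$

The next two Taylor coefficients of $\log R_k$ are $-\mathrm ih+O(\ell)$ and $-(hM+\rho-h^2/2)+O(\ell)$. The functions $z_k=\log(x^k/x^{k-1})$ satisfy $z_K=0$ and

$$z_{k+1}=\log R_k+\phi_k(z_k),\qquad\phi_k(z)=\log(1+\alpha_k(1-e^{-z}))=\alpha_kz-\tfrac12\alpha_k(1+\alpha_k)z^2+O(z^3).$$

On a small fixed disc, $|\phi_k'|\le\bar\alpha:=(1+\alpha)/2$. By induction, all $z_k$ are therefore holomorphic and uniformly small on a fixed complex disc about $\omega=0$. The same holds for $\log(w^{k+1}/w^k)=\log R_k+\phi_{k+1}(z_{k+1})$.

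The first- and second-order Taylor coefficients of $z_k$ obey contracting recursions. Up to $O(\ell)$, their stationary values are $-\mathrm iv$ and

$$\frac{-(hM+\rho-h^2/2)+\alpha(1+\alpha)v^2/2}{1-\alpha}=-D.$$

Consequently, with real $g_k,v_k,D_k$,

$$\log\frac{w^{k+1}}{w^k}=g_k-\mathrm iv_k\omega-D_k\omega^2+O(\omega^3),\qquad|v_k-v|+|D_k-D|\le C(\ell+\bar\alpha^{k-K}). \tag{15}$$

For $z\ge0$ we have $0\le\phi_k(z)\le\alpha z$. Since $g\le3s/4$, induction gives $z_k(0),g_k\in[0,0.9s/k]$. The same recursion gives $\liminf kg_k\ge(1-C\ell)g$. This proves (i).

Finally, $\log(y^k/w^k)$ has constant term $O(s/k)$ and linear coefficient $-\mathrm i(1+O(\ell))$. Summing (15), with Cauchy's estimates for the derivatives, gives (ii) and (iii). The terms $\bar\alpha^{i-K}$ contribute $o(N)$ in (iii), because $k\ge3K/2$ or $N\ge K/2$. $\square$

Since $Kb^2\to\infty$, part (ii) and the gamma integral give

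$$\|P\|^2=(1+o(1))\frac{\Gamma_k}{2s},\qquad\|\omega^iP\|^2=(1+o(1))\frac{\Gamma_k}{2(2Dk)^i}\quad(i=1,2). \tag{16}$$

In particular,

$$\frac{MS}k\|P\|^2=(1+o(1))|P|_B^2,\qquad\frac{\nu\kappa^2\|P\|^2}{k^2|\dot P|_B^2}=(1+o(1))\ell,\qquad|\dot P|_B^2\asymp\epsilon_k. \tag{17}$$

For $k\le m$, part (i) also gives

$$\epsilon_m\le\epsilon_k,\qquad G_kG_mm^{-s}\le\min\{\Gamma_k,\Gamma_m\}. \tag{18}$$

Let $J=[-(1-\delta/2)MS,\ \Lambda\kappa]$.

**Lemma 3.6.** *For a pair, put $\Sigma=|P-Q|_B^2$. For small $\ell$,*

$$\Sigma\ge c\,\epsilon_k\min\{N^2,k\},\qquad G_m\|(\hat P-\hat Q)/\omega\|\le CN\sqrt{\Gamma_k/s}. \tag{19}$$

*If $k\lambda,m\lambda'\in J$, then*

$$\Sigma+\langle\lambda P-\lambda'Q,P-Q\rangle\ge\delta\Sigma/3. \tag{20}$$

*Inequality (20) also holds for any site $P$ and $Q=0$.*

*Proof.* We have $|P-Q|\ge|P||\sin\Theta|$, and $|P|\ge cG_k$ on $[\frac12k^{-1/2},k^{-1/2}]$. Since $|\Theta'|\asymp N$, the mean of $\sin^2\Theta$ on this interval is at least $c\min\{N^2/k,1\}$. This proves the first part of (19).

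Next, $|\hat P-\hat Q|\le C\min\{N\omega,1\}e^{-ck\omega^2}$, so

$$\|(\hat P-\hat Q)/\omega\|^2\le CN^2s^{-1}\max\{N^2,k\}^{-s}.$$

The second part follows from $\max\{N^2,k\}\ge m^2/(4k)$ and Lemma 3.5(i).

To prove (20), suppose first that $N^2\le k/\sqrt s$. Then $m\le2k$. Integrating the estimates $|\log|Q/P||\le CN(\omega^2+s/k)$ and $1-\cos\Theta\le CN^2\omega^2$ gives

$$|\langle P,P-Q\rangle|+|\langle Q,P-Q\rangle|\le CN^2\Gamma_k/k. \tag{21}$$

The inner product in (20) is thus $O(sN^2\epsilon_k)=O(\sqrt s\,\Sigma)$, which suffices.

Suppose now that $N^2>k/\sqrt s$. Then $m=o(N^2)$. On any subinterval of $(0,b)$, integration by parts gives

$$\Big|\int\psi\cos\Theta\,d\omega\Big|\le\frac CN\Big(\sup|\psi|+\int|\psi'|\,d\omega\Big).$$

Taking $\psi=|P||Q|\omega^{1+2s}$ and using (18), we get

$$|\langle BP,Q\rangle|\le\frac{C\Gamma_k}{N\sqrt m}=o(|P|_B^2).$$

Hence $\Sigma=(1+o(1))(|P|_B^2+|Q|_B^2)$.

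The integrand of $\langle P,Q\rangle$ is positive on $(0,c/N)$. On the remaining interval take $\psi=|P||Q|\omega^{2s-1}$. Together with Lemma 3.5(ii), this gives

$$-CG_kG_mN^{-2s}\le\langle P,Q\rangle\le(1+o(1))\frac{G_kG_mm^{-s}}{2s}.$$

By (16) and (18), both $\langle P,P-Q\rangle/\|P\|^2$ and $\langle Q,Q-P\rangle/\|Q\|^2$ lie in $[-o(1),1+o(1)]$. By (17), the inner product in (20) is at least

$$-(1-\delta/2+o(1))(|P|_B^2+|Q|_B^2).$$

This proves (20). For $Q=0$ it follows directly from (17). $\square$

**Cells.** For $k\ge2K$, put $n_k=|\dot w^k|_B^2$ and define

$$\tau_k(x)=\frac{\langle B\dot w^k,x-w^k\rangle}{n_k},\qquad\eta_k(x)=\frac{\nu\kappa_k\langle w^k,x-w^k\rangle}{n_k},\qquad r_k(x)=\frac{|x-w^k|_B}{\sqrt{n_k}}.$$

The *cell* of $w^k$ is the closed convex set $Z_k=\{x:(\tau_k,\eta_k,r_k)(x)\in\mathcal B\}$. Every other site, and the origin, forms a one-point cell, on which all three coordinates are taken to be zero. Put $p(0)=0$. On the cell of a site $P$ of index $k$, with coordinate $\eta$, put

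$$p(x)=Bx+\lambda(x)P,\qquad\lambda(x)=-\kappa_k'+\frac\kappa k\Phi_0(\eta(x)).$$

Since $\kappa\le MS/2$, we have $k\lambda(x)\in J$.

**Lemma 3.7.** *For small $\ell$, each $Z_k$ is disjoint from all other cells, and $p$ is $1/((1+\delta)\ell)$-cocoercive on the union of the cells.*

*Proof.* Within $Z_k$, cocoercivity follows from Lemma 2.2(ii) and (17). At the origin and the sites of index below $2K$, we have $p=B$. It remains to consider $x=P+\xi$ and $x'=Q+\xi'$ in the cells of a pair, or with $Q=x'=0$. Write $\lambda=\lambda(x)$ and $\lambda'=\lambda(x')$. The definition of the cells gives

$$|\xi|_B\le C\sqrt{\epsilon_k},\qquad|\langle P,\xi\rangle|\le C\Gamma_k/(sk), \tag{22}$$

and the same bounds hold for $\xi',Q,m$.

*Distant cells.* Use the decomposition

$$Q=\frac{Q(0)}{P(0)}P+Q(0)(\hat Q-\hat P)$$

and the one with $P,Q$ interchanged. By (18), (19) and (22),

$$\frac sm|\langle Q,\xi\rangle|+\frac sk|\langle P,\xi'\rangle|\le C\epsilon_k+C\sqrt s\,\frac{N\Gamma_k}{km}\le C\epsilon_k+C\sqrt s\,\Sigma.$$

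Together with (20) and (22), this yields

$$\langle p(x)-p(x'),x-x'\rangle\ge(\delta/3-C\sqrt s)\Sigma-C\sqrt{\epsilon_k\Sigma}-C\epsilon_k.$$

We also have

$$\|p(x)-p(x')\|^2\le C(b^2\Sigma+s\epsilon_k),\qquad|x-x'|_B\ge\sqrt\Sigma-C\sqrt{\epsilon_k}.$$

By (19) and $s\asymp\ell$, both assertions follow when $N>N_0$, for a large constant $N_0$ independent of $\ell$. They also follow for $Q=0$, where $\Sigma\asymp k\epsilon_k$.

*Neighboring cells.* Let $N\le N_0$. Lemma 3.5 gives

$$|Q-P-T\dot P|_B+|\dot Q-\dot P|_B=o(\sqrt{\epsilon_k}).$$

If $\tau,\tau'$ are the first coordinates of $x,x'$ in their cells, then

$$\langle B\dot P,x'-x\rangle/|\dot P|_B^2=T+\tau'-\tau+o(1).$$

The intervals $[i-t_1,i+t_2]$ and the points $i+t$, for $i\in\mathbb Z$, are separated by at least $\delta\min\{t,1-t\}$. Hence $|x-x'|_B^2\asymp\epsilon_k$, and the cells are disjoint.

Define

$$\tilde\eta(z)=\frac{\ell k}{\kappa\|P\|^2}\langle P,z-P\rangle,\qquad\tilde p(z)=Bz+\frac\kappa k\Phi_0(\tilde\eta(z))P.$$

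By (17), (19), (21) and (22), $\tilde\eta(x)$ and $\tilde\eta(x')$ differ by $o(1)$ from the $\eta$-coordinates of $x$ and $x'$ in their own cells. Since $\kappa_k'-\kappa_m'=O(s/k^2)$, we obtain

$$p(x)-p(x')=\tilde p(x)-\tilde p(x')+e,\qquad e=o(s/k)P+\lambda'Q(0)(\hat P-\hat Q),$$

where $o(s/k)$ is a real scalar. We have $\langle P,x-x'\rangle=O(\Gamma_k/(sk))$, so (16) and (19) give

$$\|e\|^2=o(\ell\epsilon_k),\qquad\langle e,x-x'\rangle=o(\epsilon_k).$$

By Lemma 2.2(ii), $\tilde p$ is $1/(\ell+Mb^2)$-cocoercive. Moreover,

$$\langle\tilde p(x)-\tilde p(x'),x-x'\rangle\ge|x-x'|_B^2\ge c\epsilon_k.$$

The error $e$ therefore changes the cocoercivity constant only by a factor $1+o(1)$. $\square$

**Theorem 3.2.** *Fix an instance of Algorithm 3.1 satisfying Conditions 3.2 and 3.3, with $0<t<1$, and let $0<\varepsilon<1$. For every sufficiently small $\ell$, there are a monotone $\ell$-Lipschitz mapping $F$ on a separable Hilbert space, with $F(0)=0$, and starting points $x^{-1}=x^0$ such that, for all large $k$,*

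$$\|x^k\|\ge k^{(1-\varepsilon)\mathcal K\ell},\qquad\|F(x^k)\|\ge k^{-1/2+(1-\varepsilon)\mathcal K\ell}.$$

*Proof.* Extend $p$ to $H$ by Lemma 2.2(i), and define

$$F(x)=\mathrm i\omega x+p(x)+\sum_{k\ge2K}q_k(x),\qquad q_k=\frac{n_k}\nu\big(U\nabla\tau_k+(\Phi-\Phi_0)\nabla\eta_k\big),$$

where $U,\Phi,\Phi_0$ are evaluated at the coordinates $(\tau_k,\eta_k,r_k)(x)$. Each $q_k$ is continuous and vanishes outside $Z_k$. On $Z_k$,

$$F(x)=Ax-\kappa_k'w^k+\frac{n_k}\nu(U\nabla\tau_k+\Phi\nabla\eta_k).$$

The increments of $\tau_k$ and $r_k$ between $x$ and $x'$ are at most $|x-x'|_B/\sqrt{n_k}$ in absolute value. Lemma 3.4(iii) therefore shows that $F$ is monotone on $Z_k$.

The functions $\sqrt{n_k}\,\tau_k$ and $\sqrt{n_k}\,r_k$ are $O(b)$-Lipschitz. By (17), $n_k\|\nabla\eta_k\|^2/\nu=(1+o(1))\ell$. Lemma 3.4(ii) thus shows that $F$ is $(1+2\delta)\ell$-Lipschitz on $Z_k$.

As $k\to\infty$, both $\sup_{Z_k}|x|_B$ and $\sup\|q_k\|$ tend to zero. Since the $Z_k$ are disjoint, $F$ is continuous. A segment avoiding the origin meets only finitely many $Z_k$, each in a subsegment, and elsewhere on it $F(x)=\mathrm i\omega x+p(x)$. Add the inequalities on these subsegments, and use continuity for segments through the origin. It follows that $F$ is monotone and $(1+2\delta)\ell$-Lipschitz on $H$.

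By construction, $F(0)=0$ and $F$ takes the values (14). In particular, $\|a_k-d_k\|\le2\ell\|a_k\|$. The provisional weights are thus never used, and the orbit is a run of Algorithm 3.1 for $F$.

The imaginary part of the multiplier in (14) gives $\|a_k\|\ge\frac12\|\omega w^k\|>0$. The proof of Lemma 3.5 gives $x^k/w^k=1+O(\omega+s/k)$, so $\|x^k-w^k\|\le C\|\omega w^k\|$. By (16) and Lemma 3.5(i), for large $k$,

$$\min\{\|x^k\|,\ \sqrt k\,\|F(x^k)\|\}\ge c\sqrt{\Gamma_k}\ge k^{g-s/2-o(\ell)}.$$

By (13), we may choose $M$ so that $(g-s/2)/\ell>(1-\varepsilon)(1+2\delta)\mathcal K$. Apply the construction with $\ell/(1+2\delta)$ in place of $\ell$, and shift the counter back. $\square$

Let $\mathcal E(\ell)$ be the infimum of the numbers $E\ge0$ such that $\|x^k\|+\sqrt k\|F(x^k)\|=O(k^E)$ for every run on every problem satisfying Condition 3.1.

**Corollary 3.1.** *Under Conditions 3.2 and 3.3,*

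$$\lim_{\ell\to0}\mathcal E(\ell)/\ell=\mathcal K.$$

*If $(1-\alpha)/h$ is an integer, then $\mathcal E(\ell)=O(\ell^2)$. For algorithm (2) with $\mathcal C=H$, $\gamma>1$, and inertia satisfying Condition 3.2 with $\alpha\le1/3$, these conclusions hold with*

$$\mathcal K=\frac{\alpha(1-\alpha)(\gamma-1)^2}{2\gamma(1-\alpha)^2-(1-\alpha+2\alpha^2)}. \tag{23}$$

*Proof.* The first two assertions follow from Theorems 3.1 and 3.2. For (2), Lemma 3.1 gives $h=1$ and $t(1-t)=\alpha(1-\alpha)$. The denominator in (23) is $(1-\alpha)^2\Delta$ and exceeds $1-3\alpha$, so Condition 3.3 holds. $\square$

**Remark 3.1.** The examples include parameters admitted in [7], so Theorem 3.1 of that paper does not hold as stated. The residual bound in Theorem 3.2 holds at every large index, so selecting the best iterate does not recover the rate $k^{-1/2}$. We make no claim that the upper bound extends to $\mathcal C\ne H$, and we do not determine the second-order term when $t=0$.

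## 4. Numerical illustrations

The values below are exact evaluations of (3) and (23), not results of experiments.

**Example 4.1.** Table 1 lists $\mathcal K$ for algorithm (2). Each choice satisfies the restrictions of [7] when $\mu$ is small. In the first row the exponent is $O(\sigma^2L^2)$. In the other rows inertia raises it to order $\sigma L$.

| | $\gamma=2$ | $\gamma=5$ | $\gamma=10$ |
|---|---|---|---|
| $\alpha=0$ | $0$ | $0$ | $0$ |
| $\alpha=0.1$ | $9/232$ | $72/359$ | $729/1528$ |
| $\alpha=0.2$ | $2/21$ | $32/69$ | $162/149$ |

TABLE 1. The limit of $\mathcal E(\sigma L)/(\sigma L)$.

**Example 4.2.** Take $\alpha=0$ and the constant weights $\rho=1$, $\theta=1-h$, with $0<h<1$. Then

$$\mathcal K=\frac{h(1-h)^2}{2-h^2}\,\{1/h\}\big(1-\{1/h\}\big),$$

where braces denote the fractional part. The exponent is $O(\ell^2)$ for $h=1/2$ and $h=1/3$. For the intermediate value $h=2/5$, it is asymptotic to $9\ell/460$.
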